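# Learning Graphs with Hubs by Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the graph of an Ising model on $p$ nodes when hubs of arbitrarily large degree are present and may be adjacent to one another. Tandon and Ravikumar (2014) recover the edges that have a low-degree endpoint, under incoherence and an assumption on the behavior of their estimator. We replace degrees by vertex separators. Our results hold for *$k$-peelable* graphs. This class contains all graphs of critical degree at most $k$, all graphs of treewidth at most $k$, and all graphs with at most $k+1$ nodes of degree above $k$.

Suppose the edge weights have magnitudes in $[\alpha,\beta]$, with $\alpha\le1$, and sets of $O(k)$ nodes satisfy a nondegeneracy condition with constant $\rho$. From $n=O(\rho^{-9}\beta^2\alpha^{-4}\log p)$ samples, with high probability, our algorithm returns no false edge and finds every edge whose endpoints are joined by at most $k$ other disjoint paths. If all edges are of this kind, $O(\rho^{-9}\alpha^{-2}\log p)$ samples give exact recovery. The running time is a polynomial in $n$ and $p$ whose degree does not depend on $k$. We assume no incoherence, no correlation decay and no bound on the total weight at a node, although $1/\rho$ is at least exponential in $k$. Lower bounds show that neither a restriction on paths nor a polynomial dependence on $1/\rho$ can be avoided.

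## 1. Introduction

Graphical model selection asks for the conditional independence graph of a distribution, given independent samples from it. In high dimensions one wants a sample size logarithmic in the number of nodes $p$, together with a running time that is a fixed polynomial.

For Ising models of maximum degree $d$, Ravikumar et al. (2010) obtain a sample size of order $d^3\log p$ under incoherence conditions. Bresler (2015) and Vuffray et al. (2016) dispense with incoherence. Klivans and Meka (2017) replace the degree by the width, which is the largest total weight at a node, at a cost exponential in the width. Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2025) go beyond bounded width when the local field at each node is typically moderate. None of these guarantees gives a logarithmic sample size for a hub with linearly many edges of constant strength, whose spin is almost determined by its neighbors.

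A second line of work allows such hubs. Trees are handled by the algorithm of Chow and Liu (1968). Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn distributions of treewidth $k$ in time $p^{O(k)}$. Anandkumar et al. (2012) and Wu et al. (2013) recover graphs in which non-adjacent nodes have small approximate separators. They search over conditioning sets, so the exponent of $p$ again grows with the separator size.

Our starting point is the theorem of Tandon and Ravikumar (2014). They run a regression at every node, use a "sufficiency measure" to discard the unreliable regressions, and recover the edges that have an endpoint of low degree. Exact recovery is then governed by the *critical degree* $d_c$, the maximum over edges of the smaller endpoint degree.

Must an edge have a low-degree endpoint to be easy? Take two large stars and join their centers, so that $d_c$ is about $p/2$. Once the leaves have been learned, we know that they lead nowhere, and we can leave them out of the regression at a center. That regression then has a single relevant covariate. In a general graph, the learned part may lead back to the unlearned part. We block these routes by conditioning on a small separator, computed from the edges already found. Repeating this step peels the graph one node at a time.

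Two difficulties arise. First, we must recognize when a node is ready to be peeled, although a hub may have many unlearned edges whose effects cancel. We prove that an unlearned edge forces some conditional covariance to be large, with a bound independent of the degree. Second, the covariates can be nearly collinear, since a hub is close to a rescaled average of its leaves. We show that among any set of irrelevant covariates, at least one is poorly predicted by the others and by the relevant ones. Irrelevant covariates can therefore be eliminated one at a time.

Several ingredients come from earlier work.

- Our peeling orders, when their core is empty, are those of Richerby and Thilikos (2011); see also the $\infty$-admissibility of Dvořák (2012).
- The covariance bound plays the role of Bresler's (2015) influence bound for graphs of bounded degree. Its proof uses the duplicate variables of Lebowitz (1974) and Percus (1975).
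- Each elimination step uses a debiased estimator (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) with the linearization weights of Guo et al. (2021). Kelner et al. (2024) treat collinear covariates by an iterative procedure that is related in spirit.

Overall, for fixed $k$ and under our weight and nondegeneracy conditions, one algorithm handles bounded critical degree, bounded treewidth and a bounded number of hubs. It uses $O(\log p)$ samples and decides every pair of nodes joined by at most $k$ disjoint indirect paths. To our knowledge, no earlier algorithm does this with an exponent independent of $k$. For bounded $d_c$, the result strictly strengthens the exact recovery guarantee of Tandon and Ravikumar. It does not retain their polynomial dependence on a growing $d_c$. Their partial recovery statement also permits weak edges and arbitrary graphs, which ours does not.

## 2. Notation and Preliminaries

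Let $G^*=(V,E^*)$ with $|V|=p$. We observe $n$ independent samples of $X\in\{-1,1\}^V$, where

$$\mathbb P(x)\propto\exp\Big\{\sum_{rt\in E^*}\theta_{rt}x_rx_t+\sum_{r\in V}b_rx_r\Big\}.\tag{1}$$

The weights may have either sign. The model has *zero field* if $b=0$. We write $N(r)$ for the set of neighbors of $r$, and $X_B=\mathbf 1$ for the event that all spins in $B$ equal $1$. Throughout, $k$ is an integer with $1\le k\le p$. All proofs are in the Appendix.

### 2.1. The critical-degree guarantee

For a zero-field model, put $h_r=\sum_t\theta_{rt}X_t$ and $Q^r=\mathbb E[\operatorname{sech}^2(h_r)X_{V\setminus r}X_{V\setminus r}^\top]$. With $N=N(r)$, the conditions of Ravikumar et al. (2010) at $r$ are:

**(A1)** $\Lambda_{\min}(Q^r_{NN})\ge C_{\min}$ and $\Lambda_{\max}(\mathbb E[X_{V\setminus r}X_{V\setminus r}^\top])\le C_{\max}$.

**(A2)** $\|Q^r_{N^cN}(Q^r_{NN})^{-1}\|_\infty$ is at most a constant smaller than $1$.

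Assumption 1 of Tandon and Ravikumar further restricts how the inclusion probabilities of the $\ell_1$-regularized estimator vary with the penalty. We quote their result for comparison only.

**Theorem 1** (Tandon and Ravikumar, 2014, Theorem 2). *Let a zero-field model satisfy (A1), (A2) and their Assumption 1 at every node. If $n\gtrsim d^3\log^2p$, then with high probability their estimate contains no false edge, and it contains every edge of magnitude $\gtrsim\sqrt{d\log p/n}$ that has an endpoint of degree at most $d$.*

If all weights have magnitude at least $\alpha$, exact recovery follows for $n\gtrsim d_c^3\log^2p+d_c\alpha^{-2}\log p$. Note that (A1) then bounds every degree by $1/(C_{\min}\alpha^2)$, as shown in Appendix A. It therefore excludes large hubs with edges of constant strength.

### 2.2. Peelable graphs

A set $S\not\ni r$ is a *shield* of $r$ from $U$ if every path from $r$ to $U\setminus\{r\}$ contains a node of $S$. A shield may contain nodes of $U$.

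**Definition 1.** A graph is *$k$-peelable with core $W$* if $W$ is an independent set, possibly empty, and the nodes can be ordered, with $W$ last, so that each node outside $W$ has a shield of size at most $k$ from the later nodes.

The following graphs are $k$-peelable.

- **Critical degree at most $k$.** Let $W$ be the set of nodes of degree above $k$. Shield every other node by its neighborhood.
- **At most $k+1$ nodes of degree above $k$**, with any edges among them. Take $W=\emptyset$, put these hubs last, and shield each hub by the other hubs.
- **Treewidth at most $k$.** Take $W=\emptyset$ and a perfect elimination order of a chordal completion with cliques of size at most $k+1$. Shield each node by its later neighbors in the completion.

**Definition 2.** A pair $st$ is *$k$-loose* if $s$ and $t$ are joined in $G^*$ by at most $k$ internally disjoint paths of length at least two. By Menger's theorem, this means that at most $k$ nodes separate $s$ from $t$ in $G^*-st$.

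Every edge with an endpoint of degree at most $k+1$ is $k$-loose. Every edge of an outerplanar graph is $2$-loose, whatever the degrees, because such a graph has no $K_{2,3}$ minor.

Our assumptions are the following.

**(B1)** $G^*$ is $k$-peelable with core $W$.

**(B2)** $\alpha\le|\theta_{rt}|\le\beta$ for all $rt\in E^*$, where $0<\alpha\le\min(1,\beta)$.

**(B3)** For every set $B$ of at most $27k$ nodes,
$$\mathbb E\Big[\min_{x}\ \mathbb P(X_B=x\mid X_{W\setminus B})\Big]\ge\rho.$$

Condition (B3) implies that every configuration of at most $27k$ nodes has probability at least $\rho$. For $W=\emptyset$ it says exactly this. In particular $\rho\le2^{-k}$. It allows a hub to be almost determined by its neighbors.

**Proposition 1** (Sufficient conditions for nondegeneracy).

*(a) A zero-field model with (A1) at every node satisfies (B3) for every $W$, with $\rho$ depending only on $k$, $C_{\min}$ and $C_{\max}$.*

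*(b) Suppose every configuration of a set $Y$ has probability at least $\rho_0$, and $|b_r|+\sum_t|\theta_{rt}|\le\lambda$ for all $r\notin Y$. Then (B3) holds with $W=\emptyset$ and $\rho=\rho_0(1+e^{2\lambda})^{-27k}$.*

Thus, with a few hubs and bounded weights and fields elsewhere, (B3) holds as soon as no joint configuration of the hubs is rare.

## 3. Our Algorithm

The algorithm is given $k,\alpha,\rho$ and a threshold $\gamma$. It is not given $W$ or the peeling order. Following Tandon and Ravikumar, we base it on an observable criterion for trusting a neighborhood estimate.

### 3.1. Sufficiency Measure

Let $\{r\}$, $B$ and $Z$ be disjoint. We call $(r,B,Z)$ *direct* if every path in $G^*$ from $r$ to $Z$ that avoids $B$ begins with an edge from $r$ into $Z$. If $(r,B,Z)$ is direct and $Q\subseteq Z$, then $(r,B\cup Q,Z\setminus Q)$ is also direct. Define

$$\mathcal M(r,B,Z)=\max_{t\in Z}\big|\operatorname{Cov}(X_r,X_t\mid X_B=\mathbf 1)\big|,\tag{2}$$

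with value $0$ if $Z=\emptyset$. Let $\widehat{\mathcal M}$ be the same quantity under the empirical distribution.

**Proposition 2** (Concentration). *Assume (B3) and let $0<\gamma\le1$. With probability at least $1-2(2p+1)^{3k+2}e^{-n\rho\gamma^2/1200}$, the following event $\mathcal E$ holds. For all $(r,B,Z)$ with $|B|\le3k$, we have $|\widehat{\mathcal M}-\mathcal M|<\gamma/2$, and at least $\rho n/2$ samples satisfy $X_B=\mathbf 1$.*

### 3.2. Behavior of the Sufficiency Measure

The covariance across a single edge can be cancelled by other paths. The next proposition shows that this cannot happen for all edges from $r$ into $Z$ at once, however many there are.

**Proposition 3** (A gap independent of the degree). *Assume (B1)–(B3), and let $(r,B,Z)$ be direct with $|B|\le3k$. If $r$ has no neighbor in $Z$, then $\mathcal M(r,B,Z)=0$. Otherwise $\mathcal M(r,B,Z)\ge\gamma$, where we may take*

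$$\gamma=\frac{\rho^2\alpha^2}{2\beta}\ \text{ in general},\qquad\gamma=\rho^2\alpha\ \text{ if every edge is $k$-loose}.\tag{3}$$

The proof considers the subgraph on which two independent samples disagree. At least half of the edges from $r$ into $Z$ are bridges of this subgraph with probability at least $\rho^2$ each, and the contribution of a bridge cannot be cancelled.

### 3.3. Estimating a Neighborhood

Fix a direct triple $(r,S,Z)$ with $|S|\le k$. Keep the $n'$ samples with $X_S=\mathbf 1$, and write $\widehat{\mathbb E}$ for their average. The covariate vector is $\xi=(1,X_Z)$, indexed by $\{0\}\cup Z$. Put

$$L=\tfrac12\log(1/\rho),\qquad\varepsilon=\alpha\rho^4/8.$$

For $t\in Q\subseteq Z$, an *instrument for $t$ in $Q$* is a vector $g\in\mathbb R^{n'}$ such that

$$\|g\|_\infty\le1/\rho,\qquad\big|\widehat{\mathbb E}[g\xi_j]-\mathbb 1\{j=t\}\big|\le\varepsilon/\rho\quad\text{for all }j\in Q\cup\{0\}.\tag{4}$$

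Finding one is a linear program that does not involve $X_r$. All choices in the algorithms below are made by fixed deterministic rules.

**Algorithm 1** (Neighbors of $r$ in $Z$).

1. Set $Q\leftarrow Z$.
2. While some node $t\in Q$ that has not yet been examined has an instrument $g$ in $Q$, examine the first such node as follows.
   - Minimize $\widehat{\mathbb E}[\log\cosh(w\cdot\xi)-X_r\,w\cdot\xi]$, to within $\varepsilon$, over $w$ supported on $Q\cup\{0\}$ with $\|w\|_1\le L$. Call the result $\hat w$.
   - Compute $\tilde\theta_t=\hat w_t+\widehat{\mathbb E}\big[g\cosh^2(\hat w\cdot\xi)\,(X_r-\tanh(\hat w\cdot\xi))\big]$.
   - Remove $t$ from $Q$ if $|\tilde\theta_t|<\alpha/2$.
3. Return $Q$ if $|Q|\le k$ and $\widehat{\mathcal M}(r,S\cup Q,Z\setminus Q)<\gamma/2$. Otherwise return "not ready".

Let $T=N(r)\cap Z$. The *correct answer* is $T$ if $|T|\le k$, and "not ready" otherwise.

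**Proposition 4** (Guarantee for Algorithm 1). *Assume (B1)–(B3) and take $\gamma$ from (3). For a fixed direct triple with $|S|\le k$, the probability that $\mathcal E$ holds and Algorithm 1 does not give the correct answer is at most $8p^2e^{-n\rho^9\alpha^2/256}$.*

### 3.4. Peeling the Graph

Algorithm 2 maintains a set $U$ of unpeeled nodes, a set $\widehat E$ of confirmed edges, and a set $\widehat F$ of undecided pairs. Undecided pairs count as edges when separators are computed.

**Algorithm 2** (Graph estimate). Start with $U=V$ and $\widehat E=\widehat F=\emptyset$, and repeat the following steps.

1. Let $H$ be the graph $(V,\widehat E\cup\widehat F)$. It stays fixed during the round.
2. For each $r\in U$ in turn, compute a minimum shield $S$ of $r$ from $U$ in $H$. If $|S|\le k$, run Algorithm 1 on $(r,S,U\setminus(S\cup\{r\}))$. Take the first $r$ for which it returns a set $T$. If there is none, stop and output $\widehat E$ and $\widehat F$.
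3. Add $rt$ to $\widehat E$ for every $t\in T$.
4. For each $s\in S\cap U$, compute a minimum set $\Sigma\subseteq V\setminus\{r,s\}$ separating $r$ from $s$ in $H$.
   - If $|\Sigma|>k$, add $rs$ to $\widehat F$.
   - Otherwise let $B=(\Sigma\cup S\cup T)\setminus\{s\}$, and add $rs$ to $\widehat E$ if $\widehat{\mathcal M}(r,B,\{s\})\ge\gamma/2$.
5. Remove $r$ from $U$.

The algorithm solves $O(p^4)$ linear programs, convex programs and minimum cut problems, each of size polynomial in $n$ and $p$. It never enumerates subsets of nodes.

**Theorem 2** (Guarantee for Algorithm 2). *Assume (B1)–(B3), let $0<\delta<1$, and run Algorithm 2 with $\gamma=\rho^2\alpha^2/(2\beta)$. There is an absolute constant $C$ such that, if*

$$n\ge C\rho^{-9}\beta^2\alpha^{-4}\log(p/\delta),\tag{5}$$

*then with probability at least $1-\delta$,*

$$\{st\in E^*:\ st\text{ is $k$-loose}\}\ \subseteq\ \widehat E\ \subseteq\ E^*\ \subseteq\ \widehat E\cup\widehat F,\tag{6}$$

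*and no pair in $\widehat F$ is $k$-loose.*

Besides the edges with a low-degree endpoint, the theorem recovers all loose edges between hubs. It also certifies every pair outside $\widehat E\cup\widehat F$ as a non-edge.

**Corollary 1** (Exact recovery). *Assume (B1)–(B3), and suppose every edge is $k$-loose. Run Algorithm 2 with $\gamma=\rho^2\alpha$. If $n\ge C\rho^{-9}\alpha^{-2}\log(p/\delta)$, then $\widehat E=E^*$ with probability at least $1-\delta$. The value of $\beta$ plays no role.*

The graph conditions of Corollary 1 hold whenever $d_c\le k$. With $k=2$ they also hold for all outerplanar graphs, whose critical degree can be linear in $p$. Combining Corollary 1 with Proposition 1(a) gives a direct comparison with Theorem 1.

**Corollary 2.** *Let a zero-field model satisfy (A1) at every node, with $d_c\le k$ and all edge weights of magnitude at least $\alpha$, where $0<\alpha\le1$. Then $C'\alpha^{-2}\log(p/\delta)$ samples suffice for exact recovery in polynomial time with probability at least $1-\delta$. Here $C'$ depends only on $k$, $C_{\min}$ and $C_{\max}$.*

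For bounded critical degree, this removes (A2), Assumption 1 and the $\log^2p$ term from the earlier guarantee.

## 4. Lower Bounds

Order $\alpha^{-2}\log p$ samples are needed even to locate a single edge of weight $\alpha$ (Santhanam and Wainwright, 2012). Corollary 1 is therefore optimal in $\alpha$ and $p$ when $k$ and $\rho$ are treated as constants.

Two elementary examples show that the restriction to loose edges and the dependence on $\rho$ are also needed in some form. The use of many parallel paths to hide an edge appears in Tandon et al. (2014).

**Proposition 5.** *In each case below there are two zero-field models of treewidth $2$, satisfying (B1)–(B3) with $k=2$, $W=\emptyset$ and $\beta=1$, such that every test between them errs with probability at least $1/4$ under one of them.*

*(a) Let $m\ge8$ be even, $\alpha\le1/2$ and $n\le m/(32\alpha^2)$. The models have $m+2$ nodes and $\rho$ is an absolute constant. Their graphs differ in one edge, whose endpoints are joined by $m$ other disjoint paths.*

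*(b) Let $\alpha=1$ and $n\le c/\rho$, where $c>0$ is an absolute constant and $\rho$ ranges over a sequence tending to $0$. The graphs differ in the edge at a leaf.*

## Appendix

### A. Proofs of Propositions 1 and 2

**Proposition 1(a).** Put $K=27k$ and $R=\sqrt{C_{\max}/C_{\min}}$, and note that $C_{\max}\ge1$. By (A1),

$$C_{\min}\sum_t\theta_{rt}^2\le\mathbb E[h_r^2\operatorname{sech}^2h_r]\le1.$$

This gives the degree bound of Section 2.1. It also gives $\mathbb Eh_r^2\le R^2$, and $\sum_{t\in B}|\theta_{rt}|\le\sqrt KR$ whenever $|B|\le K$.

By Markov's inequality, $\sum_{r\in B}|h_r|\le2KR$ with probability at least $1/2$. On this event, the fields exerted on $B$ by $V\setminus B$ have total magnitude at most $2KR+K^{3/2}R$. The weights inside $B$ have total magnitude at most $K^{3/2}R$. Hence

$$\min_x\mathbb P(X_B=x\mid X_{V\setminus B})\ge2^{-K}e^{-8K^{3/2}R}$$

on this event. The minimum is a concave function, so conditioning only on $X_{W\setminus B}$ cannot decrease its expectation. Thus (B3) holds with $\rho=2^{-K-1}e^{-8K^{3/2}R}$.

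**Proposition 1(b).** Reveal the spins of $B\cap Y$ first. Each remaining spin takes either value with probability at least $(1+e^{2\lambda})^{-1}$, given any other spins. ∎

**Proposition 2.** Let $\zeta=\gamma/20$. There are at most $(2p+1)^{3k+2}$ configurations of at most $3k+2$ nodes, and each has probability at least $\rho$. By the multiplicative Chernoff bound, each empirical frequency has relative error at most $\zeta$, except with probability $2e^{-n\rho\zeta^2/3}$.

Suppose all these bounds hold. The claim about sample counts is then immediate. The conditional probabilities of $(X_r,X_t)$ given $X_B=\mathbf 1$ have relative error at most $2\zeta/(1-\zeta)\le3\zeta$. Each conditional covariance therefore has error at most $9\zeta<\gamma/2$. ∎

### B. Proof of Proposition 3

A peeling order supplies shields from later nodes only. We first show that most nodes also have small shields from the earlier ones. Let $s(t,U)$ be the minimum size of a shield of $t$ from $U$.

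**Lemma 1.** *Let $T$ be an ordered set of nodes in a graph. Suppose each node of $T$ has a shield of size at most $k$ from the later nodes of $T$. Then $\sum_{t\in T}s(t,T)\le11k|T|$.*

*Proof.* Insert the nodes of $T$ from last to first. Let $U$ be the set inserted so far, and let $u$ be the next node. It suffices to show that inserting $u$ raises $\sum_{t\in U}s(t,U)$ by at most $11k$.

Write $N(A)$ for the set of nodes outside $A$ that have a neighbor in $A$. For $t\in U$,

$$s(t,U)=\min\{|N(A)|:\ A\cap U=\{t\}\}.$$

Indeed, each such $N(A)$ is a shield. Conversely, a shield $S$ contains $N(A)$, where $A$ is the component of $t$ after $S$ is deleted.

Choose an inclusion-minimal minimizer $A_t$, and put $Y=\{t\in U:u\in A_t\}$. After $u$ is inserted, $N(A_t)$ is still a shield if $t\notin Y$, and $N(A_t)\cup\{u\}$ is a shield if $t\in Y$. The sum therefore rises by at most $k+|Y|$. We show that $|Y|\le9k+1$, which is enough since $k\ge1$.

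For $t,t'\in U$, write $t\to t'$ if $t'\in N(A_t)$. We need two facts.

*(i) For distinct $t,t'\in Y$, either $t\to t'$ or $t'\to t$.* Suppose neither holds. Write $A=A_t$ and $A'=A_{t'}$, and put

$$A_0=A\setminus(A'\cup N(A')),\qquad A_0'=A'\setminus(A\cup N(A)).$$

Then $A_0\cap U=\{t\}$ and $A_0'\cap U=\{t'\}$. Moreover,

$$N(A_0)\subseteq(N(A)\setminus A')\cup(N(A')\cap A),\qquad N(A_0')\subseteq(N(A')\setminus A)\cup(N(A)\cap A').$$

So $|N(A_0)|+|N(A_0')|\le|N(A)|+|N(A')|$, and both $A_0$ and $A_0'$ are minimizers. Minimality gives $A_0=A$, which contradicts $u\in A\cap A'$.

*(ii) There are paths from $t$ to all the nodes of $N(A_t)$ that share only $t$.* By Menger's theorem, there are $s(t,U)=|N(A_t)|$ paths from $t$ to $U\setminus\{t\}$ that share only $t$. Each meets $N(A_t)$, and we stop it there. Call these paths the *fan* of $t$. The shield of $t$ from later nodes must meet every fan path that ends at a later node. Hence $t\to t'$ holds for at most $k$ nodes $t'$ later than $t$.

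Now suppose $|Y|\ge9k+2$. Let $Y_1$ consist of the first $a=4k+1$ nodes of $Y$, and let $Y_2$ be the rest, so that $|Y_2|\ge5k+1$. By (i) and (ii), the relation $t\to y$ fails for at most $ka$ pairs $(t,y)\in Y_2\times Y_1$. Fewer than $4k$ nodes of $Y_2$ can fail it for more than $a/4$ choices of $y$. So at least $k+2$ nodes of $Y_2$ each point to at least $3a/4$ nodes of $Y_1$.

Let $t$ be the first of these nodes, and let $\Sigma$ be its shield from later nodes, with $|\Sigma|\le k$. Some other such node $t'$ lies outside $\Sigma$. The fans of $t$ and $t'$ have at least $a/2>2k$ common endpoints, while $\Sigma$ meets at most $k$ paths of each fan. So $t$ and $t'$ are connected by a path that avoids $\Sigma$, a contradiction. ∎

*Proof of Proposition 3.* Let $T=N(r)\cap Z$. If $T=\emptyset$, then $B$ separates $r$ from $Z$, and the Markov property gives $\mathcal M=0$. Assume from now on that $T\ne\emptyset$.

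Let $A$ be the component of $r$ after deleting $B$ and the edges from $r$ to $T$. By directness, $A\cap Z=\emptyset$. The edges leaving $A$ in $G^*-B$ are exactly the edges $rt$ with $t\in T$.

*Step 1: duplicate variables.* Let $X,X'$ be independent samples, each conditioned to equal $\mathbf 1$ on $B$. Put $M=(X+X')/2$, $D=(X-X')/2$ and $O=\{i:M_i=0\}$. Then $O\cap B=\emptyset$, and

$$X_iX_j+X_i'X_j'=2M_iM_j+2D_iD_j.$$

So, given $M$, the vector $D$ vanishes outside $O$ and is a zero-field Ising model on $G^*[O]$ with weights $2\theta$. Define $F=2\sum_{t\in T}\theta_{rt}D_rD_t$. Then

$$\mathbb EF=\sum_{t\in T}\theta_{rt}\operatorname{Cov}(X_r,X_t\mid X_B=\mathbf 1)\le\mathcal M\sum_{t\in T}|\theta_{rt}|.\tag{7}$$

*Step 2: bridges.* For $J\subseteq O$, let $F_J$ be the sum of $2\theta_{ij}D_iD_j$ over the edges of $G^*[O]$ that leave $J$. Flipping the signs of $D$ on $J$ negates $F_J$ and fixes all other terms of the energy. Pairing each configuration with its flip gives

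$$\mathbb E[F_J\mid M]=\mathbb E[F_J\tanh F_J\mid M]\ge0.\tag{8}$$

If $r\notin O$, then $F=0$. Suppose $r\in O$. For each $t\in T$ such that $rt$ is a bridge of $G^*[O]$, let $J_t$ be the component of $t$ in $G^*[O]-rt$. These sets are disjoint from one another and from $A$. By (8) with $J=J_t$, the term of $F$ indexed by $t$ has conditional mean

$$2|\theta_{rt}|\tanh(2|\theta_{rt}|)\ge\alpha|\theta_{rt}|,$$

where we used $2\tanh(2\alpha)\ge\alpha$ for $\alpha\le1$. The remaining terms of $F$ add up to $F_J$ for $J=(A\cap O)\cup\bigcup_tJ_t$, so their conditional mean is nonnegative. Therefore

$$\mathbb EF\ge\alpha\sum_{t\in T}|\theta_{rt}|\ \mathbb P(rt\text{ is a bridge of }G^*[O]).\tag{9}$$

*Step 3: many edges are often bridges.* Call $t\in T$ *good* if some set $\Sigma\subseteq V\setminus\{r,t\}$ of at most $22k$ nodes separates $r$ from $t$ in $G^*-B-rt$.

For a good $t$, consider the event that $X_\Sigma=X'_\Sigma=\mathbf 1$, $X_r=X_t=1$ and $X_r'=X_t'=-1$. On this event, $rt$ is a bridge of $G^*[O]$. Since $|B|+|\Sigma|+2\le27k$, the event has probability at least $\rho^2$. Now (7) and (9) give

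$$\mathcal M\ge\rho^2\alpha\ \frac{\sum_{t\text{ good}}|\theta_{rt}|}{\sum_{t\in T}|\theta_{rt}|}.\tag{10}$$

If every edge is $k$-loose, every $t$ is good, and the second bound in (3) follows.

In general, order $T$ by the peeling order. We have $|T\cap W|\le k$. Indeed, if $r\in W$ then $r$ has no neighbor in $W$, and otherwise its neighbors in $W$ all lie in its shield. So a node of $T\cap W$ is shielded from the later nodes of $T$ by the other nodes of $T\cap W$. The nodes of $T\setminus W$ have their shields from (B1).

Lemma 1 now shows that at least half of the nodes $t\in T$ have a shield $\Sigma_t$ from $T$ of size at most $22k$. A path from $t$ to $r$ in $G^*-B-rt$ must enter $A$ through another node of $T$, so it meets $\Sigma_t\setminus\{r\}$. These nodes $t$ are therefore good, and the ratio in (10) is at least $\alpha/(2\beta)$. ∎

### C. Proof of Proposition 4

If $|T|>k$, every $Q$ with $|Q|\le k$ misses a neighbor of $r$ in $Z$. On $\mathcal E$, Proposition 3 then forces the answer "not ready".

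Suppose $|T|\le k$. On $\mathcal E$, the set $Q=T$ passes step 3, so it suffices to show that step 2 ends with $Q=T$. Condition on which samples satisfy $X_S=\mathbf 1$, and assume $n'\ge\rho n/2$, as holds on $\mathcal E$. These samples are independent draws from $\mathbb P'=\mathbb P(\cdot\mid X_S=\mathbf 1)$. Put

$$\eta=e^{-n'\varepsilon^2/2}\le e^{-n\rho^9\alpha^2/256}.$$

We may assume $p\eta\le1/2$, since the claim is trivial otherwise.

*Step 1: the regression model.* Define $A$ as in Appendix B, with $S$ in place of $B$. The distribution (1) factors as

$$f_1(x_A,x_S)\,\exp\Big\{x_r\sum_{t\in T}\theta_{rt}x_t\Big\}\,f_2(x_{V\setminus A}).$$

Summing over $A\setminus\{r\}$ shows that $\mathbb E'[X_r\mid\xi]=\tanh(w^*\cdot\xi)$. Here $w_0^*$ is an intercept, $w_t^*=\theta_{rt}$ for $t\in T$, and $w_t^*=0$ for $t\in Z\setminus T$.

By (B3), both values of $X_r$ have probability at least $\rho$ given any configuration of $S\cup T$. So $|w^*\cdot\xi|\le L$ for all $\xi$, and hence $\|w^*\|_1\le L$.

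*Step 2: instruments exist.* Order $Z\setminus T$ by the peeling order. For $t\in Z\setminus T$, let $R_t$ consist of $T$ and the nodes of $Z\setminus T$ later than $t$. We claim that

$$v_t:=\mathbb E'\big[\operatorname{Var}'(X_t\mid X_{R_t})\big]\ge2\rho.\tag{11}$$

Conditioning on further variables can only decrease the left side.

If $t\notin W$, condition also on its shield $\Sigma$ from the later nodes. By the Markov property, the conditional law of $X_t$ then depends only on $X_{S\cup T\cup\Sigma}$. Both values have probability at least $\rho$, so the conditional variance is at least $2\rho$.

If $t\in W$, then $R_t\subseteq T\cup W$. Put $B=S\cup T\cup\{t\}$ and condition on all of $(W\cup B)\setminus\{t\}$. Let

$$q_\pm=\mathbb P(X_t=\pm1,\ X_{B\setminus t}=\mathbf 1\mid X_{W\setminus B}).$$

Keeping only the contribution of the event $X_{B\setminus t}=\mathbf 1$, we get

$$v_t\ge\mathbb E\frac{4q_+q_-}{q_++q_-}\ge2\,\mathbb E\min(q_+,q_-)\ge2\rho.$$

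This proves (11).

Now let $f_t=(X_t-\mathbb E'[X_t\mid X_{R_t}])/v_t$. Then $|f_t|\le1/\rho$, and $\mathbb E'[f_t\xi_j]=\mathbb 1\{j=t\}$ for $j\in R_t\cup\{0,t\}$. By Hoeffding's inequality, except with probability $2p^2\eta$, the sample values of every $f_t$ form an instrument for $t$ in $R_t\cup\{t\}$. On this event, whenever $T\subsetneq Q\subseteq Z$, the earliest node of $Q\setminus T$ has an instrument in $Q$.

Define the *ideal elimination* to be step 2 with the rule that an examined node is removed exactly when it lies outside $T$. On the event above, it ends with $Q=T$. It examines at most $p$ nodes, and its sets $Q$ and instruments $g$ are functions of the covariates alone.

*Step 3: the decisions are correct.* Condition on the covariates, and put $z=w^*\cdot\xi$ and $u=X_r-\tanh z$. The sample values of $u$ are independent and centered, and each lies in an interval of length $2$. By Hoeffding's inequality,

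$$\max_j|\widehat{\mathbb E}[u\xi_j]|\le\varepsilon\tag{12}$$

except with probability $2p\eta$. For each instrument $g$ of the ideal elimination, we also have

$$|\widehat{\mathbb E}[gu\,\xi_{j_1}\cdots\xi_{j_\ell}]|\le\sqrt{\ell+1}\ \varepsilon/\rho\quad\text{for all }\ell\ge0\text{ and all }j_1,\dots,j_\ell,\tag{13}$$

except with probability $\sum_{\ell\ge0}2p^\ell\eta^{\ell+1}\le4\eta$. The total exceptional probability is at most $(2p^2+6p)\eta\le8p^2\eta$.

Consider one step of the ideal elimination, and write $\hat z=\hat w\cdot\xi$. The vector $w^*$ is feasible, because $T\subseteq Q$. On $[-L,L]$, the second derivative of $\log\cosh$ is at least $\operatorname{sech}^2L\ge\rho$. Near-optimality of $\hat w$ and (12) therefore give

$$\frac\rho2\,\widehat{\mathbb E}(\hat z-z)^2\le\widehat{\mathbb E}[u(\hat z-z)]+\varepsilon\le(2L+1)\varepsilon\le\varepsilon/\rho.\tag{14}$$

Write $\tilde\theta_t-w_t^*=I_1+I_2+I_3$, where

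$$\begin{aligned}
I_1&=\hat w_t-w_t^*-\widehat{\mathbb E}[g(\hat z-z)],\\
I_2&=\widehat{\mathbb E}\big[g\{\cosh^2(\hat z)(\tanh z-\tanh\hat z)-(z-\hat z)\}\big],\\
I_3&=\widehat{\mathbb E}[gu\cosh^2\hat z].
\end{aligned}$$

By (4), $|I_1|\le2L\varepsilon/\rho\le\varepsilon/\rho^2$.

Since $|\tanh''|\le1$ and $\cosh^2\hat z\le1/\rho$, Taylor's theorem and (14) give

$$|I_2|\le\frac{\widehat{\mathbb E}(\hat z-z)^2}{2\rho^2}\le\frac{\varepsilon}{\rho^4}.$$

Finally, $\cosh^2y=\sum_\ell c_\ell y^\ell$ with all $c_\ell\ge0$. Expand $\hat z^\ell$ into monomials, and use (13), $\|\hat w\|_1\le L$ and $\sqrt{\ell+1}\le2^\ell$. This gives

$$|I_3|\le\frac\varepsilon\rho\sum_\ell c_\ell(2L)^\ell=\frac\varepsilon\rho\cosh^2(2L)\le\frac{\varepsilon}{\rho^3}.$$

Thus $|\tilde\theta_t-w_t^*|\le3\varepsilon/\rho^4<\alpha/2$. By (B2) and induction over the steps, the actual elimination coincides with the ideal one. ∎

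### D. Proofs of Theorem 2 and Corollary 1

Define the *ideal run* of Algorithm 2 by letting Algorithm 1 always give the correct answer, and letting the test in step 4 add $rs$ exactly when $rs\in E^*$. This run is deterministic.

*Invariants.* At the start of each round:

- **(I1)** $\widehat E\subseteq E^*$. Every edge of $H$ has an endpoint outside $U$, and every edge of $G^*$ with an endpoint outside $U$ belongs to $H$.
- **(I2)** For every set $\Gamma$ of at most $k$ nodes, $H-\Gamma$ and $(V,\widehat E)-\Gamma$ have the same components.

Both hold initially. The neighbors of $r$ in $U$ lie in $T\cup S$, so steps 3 and 4 preserve (I1).

Suppose $rs$ is added to $\widehat F$. Then no set $\Gamma$ of at most $k$ other nodes separates $r$ from $s$ in $H$. By (I2), none does so in the graph of confirmed edges at the start of the round. Hence (I2) is preserved. That graph is a subgraph of $G^*-rs$, so we also see that $rs$ is not $k$-loose.

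*The triples used are direct.* Consider a path in $G^*$ from $r$ to $U\setminus\{r\}$ whose second node lies outside $U$. By (I1), its initial segment up to the next node of $U$ is a path in $H$. That segment therefore meets $S$. This shows that the triples in step 2 are direct.

For step 4, suppose a path from $r$ to $s$, other than the edge $rs$, avoids $B$. Its second node lies outside $U$, because the neighbors of $r$ in $U$ lie in $S\cup T$. As above, its initial segment lies in $H$ and meets $S$. It can do so only at $s$. So the whole path lies in $H$ and meets $\Sigma\subseteq B$, a contradiction. Thus $(r,B,\{s\})$ is direct, and $|B|\le3k$.

*Progress.* Suppose $U\not\subseteq W$, and let $r$ be the earliest node of $U$ in the peeling order. By (B1), it has a shield $S^*$ from $U$ in $G^*$ with $|S^*|\le k$. This is also a shield in $(V,\widehat E)$, and by (I2) it is one in $H$. All neighbors of $r$ in $U$ belong to $S^*$, so there are at most $k$ of them. Step 2 therefore finds a node to peel.

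Hence the ideal run stops with $U\subseteq W$. As $W$ is independent, (I1) gives $\widehat E\subseteq E^*\subseteq\widehat E\cup\widehat F$. No pair of $\widehat F$ is $k$-loose, so (6) follows.

*The actual run.* The ideal run makes at most $p^2$ calls to Algorithm 1, all on fixed direct triples. If $\mathcal E$ holds, Proposition 3 shows that all its tests in step 4 are answered correctly by $\widehat{\mathcal M}$. If in addition all these calls are answered correctly, the actual run equals the ideal run. By Propositions 2 and 4, the failure probability is at most

$$2(2p+1)^{3k+2}e^{-n\rho\gamma^2/1200}+8p^4e^{-n\rho^9\alpha^2/256}.$$

This is at most $\delta$ once

$$n\ge C_0\big(k\rho^{-1}\gamma^{-2}+\rho^{-9}\alpha^{-2}\big)\log(p/\delta),$$

for an absolute constant $C_0$. We have $k\le1/\rho$ and $\alpha\le\beta$. Substituting the two values of $\gamma$ from (3) gives Theorem 2 and Corollary 1. ∎

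### E. Proof of Proposition 5

**(a)** Take two hubs $u,v$ with $m$ common neighbors of degree two. In the first model, all edges at $u$ have weight $1/2$. Half of the edges at $v$ have weight $1$, and the other half have weight $-1$.

Summing out a neighbor with weights $J$ and $\pm1$ produces a coupling $\pm f(J)$ between the hubs, where

$$f(J)=\operatorname{artanh}(\tanh1\cdot\tanh J).$$

These couplings cancel, so $(X_u,X_v)$ is uniform.

In the second model, add the edge $uv$ with weight $\alpha$. On each negative path, raise the weight $1/2$ to $1/2+\tau$, where

$$\tfrac m2\big(f(1/2+\tau)-f(1/2)\big)=\alpha.$$

Since $f'\ge1/4$ on $[1/2,1]$, there is a solution with $\tau\le8\alpha/m\le1/2$. The hubs are again uniform. By Proposition 1(b), both models satisfy (B3) with an absolute constant $\rho$.

Given the hubs, the other spins are independent. Changing the field at one spin by $\tau$ costs at most $\tau^2/2$ in Kullback–Leibler divergence. The divergence between the models is therefore at most $m\tau^2/4\le16\alpha^2/m$. By Pinsker's inequality, the laws of $n\le m/(32\alpha^2)$ samples are within total variation distance $1/2$. This gives the error bound.

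**(b)** Take $u,v$ with $m$ common neighbors of degree two. Attach one leaf to $u$ in the first model and to $v$ in the second, and give every edge weight $1$.

All spins except the leaf have the same joint law in the two models. Let $q=\mathbb P(X_u\ne X_v)$, which is at most $1/2$ and tends to $0$ as $m\to\infty$. Every configuration of the hubs has probability at least $q/2$. By Proposition 1(b), (B3) holds with $\rho=2cq$ for an absolute constant $c>0$.

The models can be coupled so that their samples agree whenever $X_u=X_v$. The laws of $n\le c/\rho=1/(2q)$ samples are then within total variation distance $nq\le1/2$. ∎
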